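# Sharp Uniform Convergence for Quantile Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that must operate at a prescribed recall or predicted positive rate can be trained by replacing its threshold with a weighted average of the quantiles of its scores. For linear models the resulting loss is known to converge uniformly. The available bounds grow with the height of the weight function, and they are loose at the extreme rates used in practice.

We determine the worst-case error, up to universal constants, for every weight function. The upper bound is dimension-free, has no logarithm of the sample size, and holds for all weights simultaneously. A matching lower bound holds for every weight once the sample is large, and at every sample size for the kernel, interval and lower-mean estimators. For a tail window of width $h$, the sample size needed for accuracy $\varepsilon$ drops from $h^{-2}\varepsilon^{-2}$ to the optimal $h^{-1}\log(e/h)\,\varepsilon^{-2}$.

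## 1 Introduction

Classifiers are often deployed far out in the tail of their score distribution. A retrieval system may show the top one percent of its candidates, and a screening test may have to find ninety-nine percent of the positives. Mackey, Luo and Eban [1] handle such constraints by substituting a quantile estimator for the decision threshold. Their main theorem says that, for norm-bounded linear models, the loss on a sample of size $b$ is uniformly within $O(\sqrt{\log(1/\delta)/b})$ of the population loss. It covers interval estimators and bounded Lipschitz kernels, with a hidden constant that depends on the estimator and on the constrained subset.

That constant decides whether the bound is useful. An estimator of the quantile at a small level $h$ must average over a window of width about $h$, so its weight function has height $1/h$. The best general dimension-free bound we know of is then $1/(h\sqrt n)$, where $n$ is the number of points available to the estimator. This says nothing until $n\gg h^{-2}$, although the window is well populated as soon as $n\gg h^{-1}$.

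We make three contributions. First, we prove a uniform convergence bound governed by an explicit norm of the weight, with no boundedness, smoothness or monotonicity assumption. Second, we show that this norm cannot be improved for any weight, which gives a necessary and sufficient condition for a dimension-free $n^{-1/2}$ rate. Finally, we find the order of the error for the estimators of [1] jointly in sample size, level, bandwidth and confidence. In the example above it is $\min\{1,\sqrt{\log(e/(h\delta))/(hn)}\}$.

## 2 Related Work

The analysis in [1] follows that of Kar, Narasimhan and Jain [2], which combines pointwise concentration with a covering argument. Maurer and Pontil [3] bound the uniform fluctuations of Lipschitz $L$-statistics by Gaussian averages. For a kernel of bandwidth $h$, their bound has order $h^{-2}n^{-1/2}$.

A second line of work treats tail averages as risk measures. Lee, Park and Shin [4] obtain $h^{-1}n^{-1/2}$ for the mean of the lowest or highest fraction $h$ of the scores, and the factor $1/h$ also appears in the heavy-tailed bounds of [5]. General risk functionals are handled in [6] through uniform estimation of distribution functions. The optimal dependence on the tail mass is known for finite classes [7].

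For arbitrary bounded weights, the strongest earlier bound follows from Boedihardjo's theorem [8] that the empirical max-sliced $1$-Wasserstein error on the unit ball is $O(n^{-1/2})$. It gives $\|\phi\|_\infty n^{-1/2}$ for a weight $\phi$. Our bound contains that statement as the case $\phi\equiv1$. It is never larger by more than a constant, and it can be finite when $\phi$ is unbounded.

Two recent results do exploit small tail mass for linear models. Larsen and Schalburg [9] prove a margin bound for halfspaces matching the lower bound of [10]. It compares two distribution functions across a single margin, whereas a quantile estimator accumulates errors at all margins. Li et al. [11] bound the Rademacher complexity of sparsely active ReLU units, with a factor $\log^{3/2}n$. The threshold shift in our Lemma 1 serves the same purpose as their modification of an affine cover.

Our proof uses Talagrand's greedy partitioning scheme [12] and the Gaussian shift proof of the dual Sudakov inequality [13]. The use of convexity to sum over scales comes from the ellipsoid theorem [12, 14], and repeated halving is a standard device in discrepancy theory. The main new ingredient is Lemma 2, which makes the approximation errors square-summable over scales at each data point.

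## 3 Quantile Estimators and Their Weights

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Features $x$ and parameters $w$ lie in $\mathbb B$. All constants, including those hidden in $\lesssim$, are universal and in particular independent of $d$. For a distribution $P$ on $\mathbb B$, put
$$Q_{P,w}(u)=\inf\{t:P(\langle w,x\rangle\le t)\ge u\}.$$
We identify a finite list of points with its uniform distribution.

**Definition 3.1.** A *weight* is an integrable function $\phi:(0,1)\to[0,\infty)$. Its quantile estimator is
$$q_\phi(P,w)=\int_0^1\phi(u)\,Q_{P,w}(u)\,du.$$
For a dataset $Z=\{(x_i,y_i)\}_{i\le N}$, a constrained subset $A\subseteq Z$ and the logistic loss $\ell(s)=\log(1+e^s)$, the surrogate loss is
$$L_\phi(w;Z,A)=\frac1N\sum_{i:y_i=-1}\ell\big(\langle w,x_i\rangle-q_\phi(A,w)\big).$$

The estimators of [1] come from two families, which we call *windows* of width $h$ at level $c$:

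- The uniform density on an interval in $[0,1]$ of length $h$ and midpoint $c$. The interval $(0,h]$ gives the lower-mean estimator.
- The Gaussian density with mean $c\in[0,1]$ and standard deviation $h\le1/2$, restricted to $(0,1)$.

On $n$ points, $q_\phi$ gives the $i$th smallest score the coefficient $\int_{(i-1)/n}^{i/n}\phi$. The discretized coefficients of [1] differ from these by $O(1/(hn))$ in total, which our upper bounds for windows absorb when $hn\ge1$.

We use ordinary ranks for tied scores, whereas the kernel estimator in [1] gives all tied scores their largest rank. That rule admits no dimension-free bound. Indeed, take $x_i=(e_0+e_i)/\sqrt2$ and $N\gg n$, and choose $w$ so that the sampled scores equal $1/2$ while the others are distinct and close to $1/2$. The two estimates are then $\phi(1^-)/2$ and approximately $\frac12\int\phi$.

**Definition 3.2.** For $k\ge1$, let $\phi_k$ be the essential supremum of $\phi$ on $\{u:2^{-k-1}<\min(u,1-u)\le2^{-k}\}$. Set
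$$R(\phi)=\Big(\sum_{k\ge1}k\,2^{-k}\phi_k^2\Big)^{1/2},\qquad S(\phi)=\sup_{k\ge1}2^{-k/2}\phi_k,$$
$$\Gamma_\delta(\phi)=R(\phi)+S(\phi)\sqrt{\log(1/\delta)}.$$

Note that $\int\phi\lesssim S(\phi)\le R(\phi)\lesssim\|\phi\|_\infty$.

## 4 Generalization Bounds

Write $P_n$ for the empirical distribution of $n$ draws from $P$. The draws are i.i.d. or, if $P$ is a finite list, may be made without replacement. The proofs are collected in the Appendix.

**Proposition 1 (Uniform Convergence).** *Let $0<\delta<1$.*

*(a) With probability at least $1-\delta$, for all $w\in\mathbb B$ and all weights $\phi$,*
$$\int_0^1\phi(u)\,\big|Q_{P_n,w}(u)-Q_{P,w}(u)\big|\,du\;\lesssim\;\frac{\Gamma_\delta(\phi)}{\sqrt n}.$$

*(b) Let $\hat Z$ consist of $b$ draws from $Z$, with or without replacement. Let $\hat A$ be the draws lying in $A$, and let $n=|\hat A|$. With probability at least $1-\delta$, either $n=0$ or, for all $w\in\mathbb B$ and all weights with $\int\phi\le1$,*
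$$\big|L_\phi(w;Z,A)-L_\phi(w;\hat Z,\hat A)\big|\;\lesssim\;\frac{\Gamma_\delta(\phi)}{\sqrt n}+\sqrt{\frac{\log(e/\delta)}{b}}.$$

The last term can be dropped when $\int\phi\ge1/3$, as is the case for every window. Since one event serves all weights, the level and bandwidth may be chosen after seeing the data.

Part (a) also contains a margin bound. Let $a=P(\langle w,x\rangle\le0)$ and $a'=P_n(\langle w,x\rangle\le\gamma)$, with $a'<a$. Taking $\phi=\mathbf 1_{(a',a]}$ gives $\gamma(a-a')\lesssim\sqrt{a\log(e/(a\delta))/n}$. At fixed confidence this recovers the theorem of [9], although [9] has the better dependence on $\delta$.

For the converse, put $\mathcal E_n(\phi,P)=\sup_{w\in\mathbb B}|q_\phi(P_n,w)-q_\phi(P,w)|$.

**Proposition 2 (Optimality for Every Weight).** *Let $\phi$ be a weight with $R(\phi)<\infty$, and let $\delta\le1/2$. There is a finitely supported $P$, in some dimension, such that for all sufficiently large $n$ and i.i.d. draws,*
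$$\mathcal E_n(\phi,P)\gtrsim\Gamma_\delta(\phi)/\sqrt n$$
*with probability greater than $\delta$. If $R(\phi)=\infty$, the same holds with any prescribed number in place of $\Gamma_\delta(\phi)$.*

A distribution-free and dimension-free $n^{-1/2}$ rate therefore holds **if and only if** $R(\phi)<\infty$. For $\phi(u)=u^{-1/2}\log^{-\beta}(e/u)$ this means $\beta>1$, so square integrability is not enough. For windows, the two bounds match at every sample size.

**Proposition 3 (Exact Rate for Windows).** *Let $\phi$ be a window of width $h$ at level $c$, and put*
$$\kappa=\min(c,1-c)+h,\qquad \varepsilon_*=\min\Big\{1,\ \frac1h\sqrt{\frac{\kappa\log(e/(\kappa\delta))}{n}}\Big\}.$$
*For every $P$ and $n$, we have $\mathcal E_n(\phi,P)\lesssim\varepsilon_*$ with probability at least $1-\delta$. Conversely, there is a universal $\delta_0>0$ such that, for every $n$ and $\delta\le\delta_0$, some finitely supported $P$ has $\mathcal E_n(\phi,P)\gtrsim\varepsilon_*$ with probability greater than $\delta$ under i.i.d. draws.*

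When $\int\phi\le1$, both lower bounds carry over to the loss in Proposition 1(b), conditionally on $n$ and under either sampling scheme. We verify this after the proof of Proposition 3.

Proposition 1 rests on two lemmas. The first bounds the discrepancy of all upper level sets, grouped by their predicted positive rate.

**Lemma 1.** *Let $x_1,\dots,x_m\in\mathbb B$ and $\tau\ge1$. Let $\xi$ be a random vector with $\mathbb Ee^{\langle\xi,v\rangle}\le e^{|v|^2/2}$ for all $v\in\mathbb R^m$. For $w\in\mathbb B$ write $z_i=\langle w,x_i\rangle$ and $r(t)=\frac1m|\{i:z_i>t\}|$. For $k\ge0$ set*
$$J_k=\{t\in[-1,1]:2^{-k-1}<r(t)\le2^{-k}\},\qquad X_k(w)=\int_{J_k}\Big|\sum_i\xi_i\mathbf 1_{z_i>t}\Big|\,dt.$$
*With probability at least $1-e^{-\tau}$, for all $w\in\mathbb B$ and all nonnegative sequences $(a_k)$,*
$$\frac1{\sqrt m}\sum_ka_kX_k(w)\lesssim\Big(\sum_k(k+1)2^{-k}a_k^2\Big)^{1/2}+\sqrt\tau\,\sup_k2^{-k/2}a_k.$$

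The second supplies the approximations along which we chain. Throughout, $\sigma_j=16^{-j}$.

**Lemma 2.** *Let $P$ be a finitely supported distribution on $\mathbb B$, and let $W\subset\mathbb B$ be finite. There are nested partitions $\mathcal P_0=\{W\},\mathcal P_1,\dots$ of $W$ with the following properties. For each $j\ge1$, every cell $E\in\mathcal P_j$ has a representative in $E$ and a length $\Lambda_j(E)\ge0$, with $\sum_{E\in\mathcal P_j}e^{-\Lambda_j(E)}\le1$. For every $w\in W$, with cells $E_j\ni w$ and representatives $w_j$,*
$$\sum_{j\ge1}\sigma_j^2\Lambda_j(E_j)\le C,\qquad \int\exp\Big(\frac1C\sum_{j\ge1}\frac{\langle w-w_j,x\rangle^2}{\sigma_j^2}\Big)dP(x)\le2.$$

The sum over scales sits inside the exponential. This lets us restrict to a small set of points that depends on $w$, without paying for the number of scales.

## 5 Conclusion

The worst-case statistical cost of a quantile surrogate for linear models is $\Gamma_\delta(\phi)/\sqrt n$. Weight placed in the tails is much cheaper than its height suggests. For a tail window of width $h$, the required sample size is linear in $1/h$ up to one unavoidable logarithm.

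Our lower bounds concern the plug-in estimators used in these losses, and for weights other than windows they require large $n$. Nonlinear score classes remain to be studied.

## A Proofs

We use the following consequence of negative association [15]. Suppose $(U_i)$ are multinomial counts, or the membership indicators of a uniformly random subset of fixed size. Then $\mathbb E\prod_if_i(U_i)\le\prod_i\mathbb Ef_i(U_i)$ for nonnegative functions $f_i$ that are all nondecreasing or all nonincreasing.

### Proof of Proposition 1

We need only consider weights with $R(\phi)<\infty$.

*One halving step.* Let $P$ be a list of $m$ points, and let $P'$ be a uniformly random sublist of size $m'\ge m/2$. Put $\xi_i=\mathbf 1_{i\text{ chosen}}-m'/m$. Negative association and Hoeffding's lemma give $\mathbb Ee^{\langle\xi,v\rangle}\le e^{|v|^2/8}$ when the entries of $v$ share a sign. Cauchy–Schwarz then gives $e^{|v|^2/4}$ for every $v$, so Lemma 1 applies.

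Fix $w$, and let $r,r'$ be the predicted positive rates under $P,P'$. Then
$$r'\le2r,\qquad r'(t)-r(t)=\frac1{m'}\sum_i\xi_i\mathbf 1_{z_i>t}.$$
We have $Q_{P,w}(1-u)>t$ exactly when $u<r(t)$. Hence, for $l\ge1$,
$$\int_{2^{-l-1}}^{2^{-l}}|Q_{P',w}-Q_{P,w}|(1-u)\,du=\int_{-1}^1\Big|(2^{-l-1},2^{-l}]\cap[r\wedge r',\,r\vee r')\Big|\,dt.$$

The integrand on the right vanishes if $r(t)=0$, or if $t\in J_k$ with $k>l+1$. For $t\in J_k$ with $k\le l+1$, it is at most $2^{k-l+1}|r'-r|$. This is clear when $k\ge l-1$. When $k\le l-2$, a nonempty intersection forces $|r'-r|\ge2^{-k-2}$, while its length is at most $2^{-l-1}$. Therefore
$$\int_{1/2}^1\phi\,|Q_{P',w}-Q_{P,w}|\le\frac2m\sum_ka_kX_k(w),\qquad a_k=\sum_{l\ge\max(1,k-1)}2^{k-l+1}\phi_l.$$

Now $2^{-k/2}a_k=2\sum_l2^{(k-l)/2}\,2^{-l/2}\phi_l$, and $k+1\le3l$ throughout this sum. Young's convolution inequality gives
$$\sup_k2^{-k/2}a_k\lesssim S(\phi),\qquad\sum_k(k+1)2^{-k}a_k^2\lesssim R(\phi)^2.$$
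The integral over $(0,1/2)$ is handled by passing to $-w$, since $Q_{P,-w}(1-u)=-Q_{P,w}(u)$ almost everywhere. Thus, with probability at least $1-e^{-\tau}$, for all $w$ and $\phi$,
$$\int_0^1\phi\,|Q_{P',w}-Q_{P,w}|\lesssim\frac{R(\phi)+S(\phi)\sqrt\tau}{\sqrt m}.\tag{1}$$

*Part (a).* Continue drawing beyond the first $n$ points. Let $n_s=2^sn$, capped at the population size when drawing without replacement. By exchangeability, $P_{n_s}$ is a uniformly random sublist of $P_{n_{s+1}}$. Apply (1) to each such pair with $\tau=\log(1/\delta)+s+1$.

The failure probabilities sum to at most $\delta$. The bounds sum to $O(\Gamma_\delta(\phi)/\sqrt n)$, because $S\le R$. Without replacement, $P_{n_s}=P$ eventually, and the triangle inequality finishes the proof. For i.i.d. draws, $P_{n_s}\to P$ weakly almost surely. On that event $Q_{P_{n_s},w}\to Q_{P,w}$ almost everywhere for every $w$, and dominated convergence applies.

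*Part (b).* Given $n$, the list $\hat A$ consists of $n$ draws from $A$. Since $\ell$ is $1$-Lipschitz, part (a) at confidence $1-\delta/2$ lets us replace $q_\phi(\hat A,w)$ by $\theta=q_\phi(A,w)\in[-1,1]$ at a cost $O(\Gamma_\delta(\phi)/\sqrt n)$.

It remains to compare the averages of $\mathbf 1_{y=-1}\ell(\langle w,x\rangle-\theta)$ over $Z$ and $\hat Z$. This is a $1$-Lipschitz function of $s=\langle w,x\rangle-3\cdot\mathbf 1_{y=1}$: take $0$ on $[-4,-2]$, take $\ell(s-\theta)$ on $[-1,1]$, and interpolate linearly. The difference of averages is therefore at most the $L_1$ distance between the two quantile functions of $s$. Finally, $s/\sqrt{20}$ is the inner product of $(w,-1)/\sqrt2$ and $(x,3\cdot\mathbf 1_{y=1})/\sqrt{10}$, both in the unit ball. Part (a) with $\phi\equiv1$ gives the remaining term. ∎

### Proof of Proposition 2

Let $\Psi(s)=\int_0^s\phi(1-u)\,du$, so that $\Psi'(u)=\phi(1-u)$ almost everywhere. For nonnegative scores with predicted positive rate $r$,
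$$q_\phi(P,w)=\int_0^1\Psi(r(t))\,dt.\tag{2}$$
Reflecting $\phi$ about $1/2$ leaves $\mathcal E_n$ unchanged, as it amounts to replacing $w$ by $-w$. It suffices to attain the two terms of $\Gamma_\delta$ separately.

*The confidence term.* Assume $0<S(\phi)<\infty$. After reflecting if necessary, choose $u\le1/2$ with $\sqrt u\,\Psi'(u)\ge S(\phi)/2$. Let $P$ be Bernoulli$(u)$ on $\{0,1\}$, and let $w=1$. By (2) and the delta method, $\sqrt n\,(q_\phi(P_n,w)-q_\phi(P,w))$ converges to a centered normal variable with variance $u(1-u)\Psi'(u)^2\ge S(\phi)^2/8$. This gives the term $S(\phi)\sqrt{\log(1/\delta)}$.

*The term $R(\phi)$.* The levels $k\le3$ are covered by the preceding construction, which yields an arbitrarily large constant if one of these $\phi_k$ is infinite. Divide the levels $k\ge4$ into four classes, by parity and by the side of $1/2$ that realizes $\phi_k$. It suffices to treat finitely many levels $k_1<\dots<k_s$ from one class, each with $\phi_{k_i}>0$.

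After reflecting if necessary, pick $u_i\in(2^{-k_i-1},2^{-k_i}]$ with $\psi_i:=\Psi'(u_i)\ge\phi_{k_i}/2$. If $\phi_{k_i}=\infty$, take $\psi_i$ as large as desired. Put $y_i=\psi_i\sqrt{k_i2^{-k_i}}$. We produce an error of order $|y|/\sqrt n$.

With $u_{s+1}=0$, $t_0=0$ and a small $\epsilon>0$, set
$$p_i=u_i-u_{i+1}\ge u_i/2,\qquad t_i=2^i\epsilon,\qquad M_i=\Big\lfloor\frac{y_i^2}{|y|^2t_i^2}\Big\rfloor,\qquad K_i=\lfloor2^{k_i/2}\rfloor.$$
For each $i$, take an array of new orthonormal vectors with $M_i$ rows and $K_i$ columns, and give each vector mass $p_i/M_i$. The total mass is at most $\sum_{k\ge4}2^{-k/2}<1$. Place the remaining mass at the origin.

Given the sample, select a most frequent vector in each row. Let $w$ have coordinate $t_i$ on the selected vectors of array $i$, and $0$ elsewhere. Then $|w|^2=\sum_iM_it_i^2\le1$. Write $p_i+\zeta_i$ for the empirical mass of the selected vectors of array $i$. By the multinomial central limit theorem,
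$$\frac{\sqrt n\,\zeta_i}{\sqrt{p_iM_i}}\ \Rightarrow\ \frac1{M_i}\sum_{a=1}^{M_i}\max_{a'\le K_i}\gamma_{aa'}-\sqrt{\frac{p_i}{M_i}}\,\gamma_0.$$
Here the $\gamma_{aa'}$ are independent standard normals, and $\gamma_0$ is a standard normal that may depend on them. Each maximum has mean $\gtrsim\sqrt{k_i}$.

Choose $\epsilon$ small, so that all $M_i$ are large, and then take $n$ large. By the law of large numbers and the differentiability of $\Psi$ at $u_i$, with probability at least $3/4$ we have, for all $i$,
$$\zeta_i\gtrsim\sqrt{p_iM_ik_i/n},\qquad\Psi(u_i+\zeta_i)-\Psi(u_i)\ge\psi_i\zeta_i/2.$$
On $[t_{i-1},t_i)$ the population rate is $u_i$, and the sample rate is $u_i+\sum_{i'\ge i}\zeta_{i'}\ge u_i+\zeta_i$. Since $t_i\sqrt{M_i}\ge y_i/(2|y|)$, identity (2) gives
$$q_\phi(P_n,w)-q_\phi(P,w)\ge\sum_i\frac{t_i\psi_i\zeta_i}{4}\gtrsim\sum_i\frac{y_i^2}{|y|\sqrt n}=\frac{|y|}{\sqrt n}.\qquad∎$$

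### Proof of Proposition 3

*Upper bound.* Both kinds of window satisfy $\phi(u)\lesssim h^{-1}\min\{1,h^2/(u-c)^2\}$. If $2^{-k-1}\ge2\kappa$, every point of level $k$ is at distance at least $2^{-k-2}$ from $c$. Hence $\phi_k\lesssim h^{-1}\min\{1,(2^k\kappa)^2\}$, and
$$R(\phi)^2\lesssim h^{-2}\kappa\log(e/\kappa),\qquad S(\phi)^2\lesssim h^{-2}\kappa.$$
Combine Proposition 1(a) with the trivial bound $\mathcal E_n\le2$.

*A binomial estimate.* Let $X\sim\mathrm{Bin}(n,u)$ with $u\le1/2$, and let $0<\epsilon\le1/2$. We claim that
$$\Pr\big(X\le(1-\epsilon)nu\big)\ge c_1e^{-8\epsilon^2nu},\qquad c_1=e^{-16}/4.\tag{3}$$
Suppose first that $\epsilon^2nu\ge2$. Under success probability $(1-2\epsilon)u$, the event has probability at least $1/2$ by Chebyshev's inequality. The likelihood ratio has second moment at most $(1+8\epsilon^2u)^n$, so Cauchy–Schwarz gives the bound $\frac14e^{-8\epsilon^2nu}$. If $\epsilon^2nu<2$ and $nu\ge8$, increase $\epsilon$ to $\sqrt{2/(nu)}$. If $nu<8$, use $\Pr(X=0)\ge4^{-8}$.

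*Lower bound.* There is an interval in $[0,1]$ of length $h$ on which $\phi\ge1/(5h)$. For the Gaussian window, take the one that starts at $c$ and points toward $1/2$. The distance $u$ from its midpoint to $\{0,1\}$ satisfies $\max(h/2,\kappa/4)\le u\le\min(1/2,\kappa)$. After reflection, $\Psi'\ge1/(5h)$ on $(u-h/2,u)$.

Give mass $u$ to each of $\lfloor1/u\rfloor$ orthonormal vectors, and put the rest at the origin. Let
$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{\log(1/(u\delta))}{16nu}}\Big\}.$$
By (3), each vector has empirical mass at most $(1-\epsilon)u$ with probability at least $c_1\sqrt{u\delta}$. By negative association, some vector does so with probability at least $1-e^{-c_1\sqrt\delta/2}$. This exceeds $\delta$ for $\delta\le\delta_0$. Taking that vector as $w$ in (2) gives
$$\mathcal E_n\ge\frac{\min(\epsilon u,h/2)}{5h}\gtrsim\varepsilon_*.\qquad∎$$

*Transfer to the loss.* Fix $n$ in either lower bound. The probability inequality is strict, so after halving the constant we may perturb $P$ to have rational masses and realize it as a finite list $A$. Replicating this list makes sampling without replacement arbitrarily close to i.i.d. sampling.

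Label $A$ positive and add equally many negatives at the origin. The population and sample losses are then $\frac12\ell(-q_\phi(A,w))$ and $\hat\pi\,\ell(-q_\phi(\hat A,w))$, where $\hat\pi$ is the sampled fraction of negatives. Let $\Delta$ be the supremum of their absolute difference over $w$. The choice $w=0$ gives $|\hat\pi-\frac12|\le\Delta/\log2$. Since $\ell$ is bounded and $\ell'\ge1/(1+e)$ on $[-1,1]$, it follows that $\mathcal E_n\lesssim\Delta$.

### Proof of Lemma 1

Only $k\le\log_2m$ contribute, and each $X_k$ is continuous in $w$ by dominated convergence. By taking increasing finite sets with dense union, it suffices to prove the claim for $w$ in a finite set $W$. Apply Lemma 2 to $W$ and the list $x_1,\dots,x_m$.

*Linearization.* Fix $w$ and $(a_k)$, and define
$$f_k(z)=\int_{J_k\cap(-\infty,z)}\operatorname{sign}\Big(\sum_i\xi_i\mathbf 1_{z_i>t}\Big)dt,\qquad F_i=\sum_ka_kf_k(z_i).$$
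Then $\sum_ka_kX_k(w)=\langle\xi,F\rangle$. Let $t_k=\min\{t\ge-1:r(t)\le2^{-k}\}$. The function $f_k$ is $1$-Lipschitz, is bounded by $|J_k|$, and vanishes on $(-\infty,t_k]$. At most $2^{-k}m$ scores exceed $t_k$, and $\sum_k|J_k|\le2$. Hence
$$|F|\le2\sqrt m\,\sup_k2^{-k/2}a_k.\tag{4}$$

*Approximation.* Let $z_i^j$ be $\langle w_j,x_i\rangle$ rounded toward zero to a multiple of $\sigma_j^{3/2}$. Put $Y_i^2=\sum_{j\ge1}(z_i^j-z_i)^2/\sigma_j^2$. Since $\sum_j\sigma_j<1$, Lemma 2 gives a universal $K$ with
$$\frac1m\sum_ie^{Y_i^2/K^2}\le2.\tag{5}$$
Set $\Delta_{jk}=K\sigma_j\sqrt{k+1}$ and $\chi_{jk}(s)=\min\{s_+,2(s-\Delta_{jk})_+\}$, and define
$$F_i^j=\sum_ka_kf_k\big(t_k+\chi_{jk}(z_i^j-t_k)\big).$$
With $s=z_i-t_k$ and $e=z_i^j-z_i$, the $k$th value of $f_k$ here differs from $f_k(z_i)$ by at most
$$|\chi_{jk}(s+e)-s_+|\le\begin{cases}|e|\,\mathbf 1_{|e|>\Delta_{jk}},&s\le0,\\ 2|e|+s\,\mathbf 1_{s<2\Delta_{jk}},&s>0.\end{cases}$$

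Divide by $\sigma_j$ and take the $\ell_2$ norm over $j$. The nonzero terms $(s/\sigma_j)\mathbf 1_{0<s<2\Delta_{jk}}$ form a geometric progression bounded by $2K\sqrt{k+1}$. So the norm is at most $3U_k(i)$, where
$$U_k(i)=\big(Y_i+K\sqrt{k+1}\big)\,\mathbf 1\{z_i>t_k\text{ or }Y_i>K\sqrt{k+1}\}.$$
By (5), this indicator has average at most $2^{1-k}$, and $(Y_i^2/K^2-k-1)_+$ has average at most $2e^{-k-1}$. Consequently, for $k\le l$,
$$\frac1m\sum_iU_k(i)U_l(i)\le\frac1m\sum_iU_l(i)^2\lesssim(l+1)2^{-l}.$$
Write $y_k=a_k\sqrt{(k+1)2^{-k}}$. Minkowski's inequality and then Young's inequality give
$$\sum_j\frac{|F-F^j|^2}{\sigma_j^2}\le9\sum_i\Big(\sum_ka_kU_k(i)\Big)^2\lesssim m\sum_{k\le l}y_ky_l\sqrt{1+l-k}\;2^{-(l-k)/2}\lesssim m|y|^2.\tag{6}$$

*Chaining.* The coordinate $F_i^j$ depends on $i$ only through $z_i^j$. Thus, whatever $\xi$ and $(a_k)$ are, $F^j$ lies in a subspace of dimension at most $3\sigma_j^{-3/2}$ determined by the cell $E_j$ alone. For $E\in\mathcal P_j$, let $\mathcal V_E$ be the sum of this subspace and, if $j\ge2$, that of the parent cell.

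A $1/2$-net of the unit sphere of $\mathcal V_E$ shows that, with probability at least $1-e^{-\Lambda_j(E)-j-\tau}$,
$$\langle\xi,v\rangle\lesssim|v|\sqrt{\sigma_j^{-3/2}+\Lambda_j(E)+\tau}\qquad\text{for all }v\in\mathcal V_E.$$
These events hold together with probability at least $1-e^{-\tau}$.

Let $D_j=\sigma_j^{-3/2}+\Lambda_j(E_j)+\tau$, and let $j_0$ be the least $j\ge1$ with $\sigma_j^2\tau\le1$. By Lemma 2, $\sum_{j\ge j_0}\sigma_j^2D_j\lesssim1$. In particular $\sqrt{D_{j_0}}\lesssim\sigma_{j_0}^{-1}\le16\sqrt\tau$. By (6), $F=F^{j_0}+\sum_{j>j_0}(F^j-F^{j-1})$. Hence, by Cauchy–Schwarz,
$$\langle\xi,F\rangle\lesssim\sqrt{D_{j_0}}\,|F|+\sum_{j\ge j_0}\big(\sqrt{D_j}+\sqrt{D_{j+1}}\big)|F-F^j|\lesssim\sqrt\tau\,|F|+\Big(\sum_j\frac{|F-F^j|^2}{\sigma_j^2}\Big)^{1/2}.$$
Now insert (4) and (6). ∎

### Proof of Lemma 2

We refine the partitions recursively, giving more mass to points at which earlier approximations moved. All objects used to split a cell $E_{j-1}$ depend only on that cell and its ancestors. For a small universal $\eta>0$, set
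$$\nu_1=\nu_2=P,\qquad d\nu_{j+2}=\exp\big(\eta\langle w_{j+1}-w_j,x\rangle^2/\sigma_j^2\big)\,d\nu_j.$$

*Step 1: operators.* Let $g(t)=\min(t^{1/2},t^{-1/2})$, with $g(0)=0$, and define
$$T_j=\sigma_j^{-2}\int xx^\top d\nu_j,\qquad G_j=g(T_j),\qquad B_j=\int x^\top G_jx\,d\nu_j.$$
If $T_j$ has eigenvalues $t_i$, then $B_j=\sigma_j^2\sum_it_ig(t_i)$. At stage $j$, we write $v^{(i)}$ for the coordinates of a vector $v$ in a fixed orthonormal eigenbasis of $T_j$.

The function $\omega(t)=\sqrt t/(1+\sqrt t)$ is operator monotone, being the composition of $\sqrt t$ and $s/(1+s)$. It takes values in $[0,1]$ and satisfies $g(t)\le6(\omega(4t)-\omega(t))$. Since $T_{j+2}\succeq4T_j$, we get $G_j\preceq6(\omega(T_{j+2})-\omega(T_j))$. Along every chain of cells, therefore,
$$\sum_{j\text{ odd}}G_j\preceq6I,\qquad\sum_{j\text{ even}}G_j\preceq6I.\tag{7}$$

*Step 2: seminorms.* For integers $p\ge1$, let $\Pi_p$ project onto the eigenvectors of $T_j$ with $g(t_i)\ge2^{-p}$. Then $\int|\Pi_px|^2d\nu_j\le2^pB_j$. Let $\mu_p$ be the image of the measure $|\Pi_px|^2d\nu_j$ under $x\mapsto\Pi_px/|\Pi_px|$.

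The measure $B_j^{-1}\sum_p4^{-p}\mu_p$ has mass at most one. Add mass at the origin to make it a probability measure $\rho_j'$, taking the point mass at the origin if $B_j=0$. Let $\rho_0$ also be that point mass, and put
$$\rho_j=\tfrac12(\rho_j'+\rho_{j-1}),\qquad\|v\|_j=\inf\Big\{a>0:\int e^{\langle v,\theta\rangle^2/a^2}d\rho_j(\theta)\le2\Big\}.$$
This is a seminorm. From $\rho_{j-1}\le2\rho_j$ and $e^{s/2}-1\le(e^s-1)/2$, we get $\|v\|_{j-1}\le\sqrt2\,\|v\|_j$.

For a standard Gaussian vector $\gamma$ and $|\theta|\le1$, we have $\mathbb Ee^{\langle\gamma,\theta\rangle^2/4}-1\le\sqrt2-1$. Markov's inequality gives
$$\Pr(\|\gamma\|_j\le2)\ge1/2.\tag{8}$$

*Step 3: splitting a cell.* For nonempty $H\subseteq W$, let $V(H)\le1$ be the largest value of $\mathbb E|U-\mathbb EU|^2$ over random vectors $U$ with values in $H$. Write $\mathcal B(v,a)$ for the closed $\|\cdot\|_j$-ball with center $v$ and radius $a$.

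Start from $D_1=E_{j-1}$. Choose $v_a\in D_a$ to maximize $V(D_a\cap\mathcal B(v_a,\sigma_j/4))$. Declare $D_a\cap\mathcal B(v_a,\sigma_j)$ to be piece number $a$, remove it to obtain $D_{a+1}$, and repeat until nothing is left. Then subdivide each piece according to the integers
$$n_i=\big\lfloor\sqrt{t_i}\,w^{(i)}/\sigma_j\big\rfloor\qquad\text{for those }i\text{ with }t_i>1.$$
The nonempty sets obtained are the children of $E_{j-1}$.

If a child $E_j$ lies in piece number $\iota$, give it the length
$$\Lambda_j(E_j)=\Lambda_{j-1}(E_{j-1})+2\log(2\iota)+2\sum_{t_i>1}\log(3+|n_i|),\qquad\Lambda_0(W)=0.$$
Since $\sum_{\iota\ge1}(2\iota)^{-2}<1$ and $\sum_{n\in\mathbb Z}(3+|n|)^{-2}<1$, induction gives $\sum_{E\in\mathcal P_j}e^{-\Lambda_j(E)}\le1$. Let the representative $w_j$ minimize $w^\top(G_j+G_{j-1})w$ over $E_j$, with $G_0=0$. This completes the construction.

*Step 4: differences within a cell.* Let $v$ be a difference of two points of $E_j$, and put $\beta=B_j+v^\top G_jv$. We claim that, for $\eta\le1/50$,
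$$\int\frac{\langle v,x\rangle^2}{\sigma_j^2}\,d\nu_j\le\beta,\qquad\int\big(e^{\eta\langle v,x\rangle^2/\sigma_j^2}-1\big)\,d\nu_j\le C_1\eta\beta.\tag{9}$$
If $B_j=0$, then $T_j=0$ and there is nothing to prove. Otherwise, the subdivision gives $t_i(v^{(i)})^2\le\sigma_j^2$ whenever $t_i>1$. Thus
$$\sum_{t_i>0}\frac{t_i(v^{(i)})^2}{g(t_i)}\le\sigma_j^2\sum_{t_i>1}\sqrt{t_i}+\sum_{t_i\le1}\sqrt{t_i}\,(v^{(i)})^2\le\beta.$$
As $g\le1$, this proves the first inequality in (9). With Chebyshev's inequality it also gives
$$\nu_j\big(|\langle v,(I-\Pi_p)x\rangle|>\sigma_j\big)\le2^{-p}\beta.$$

Next, $\|v\|_j\le2\sigma_j$ and $\mu_p\le2\cdot4^pB_j\,\rho_j$. Writing $s=|\Pi_px|\le1$, we obtain
$$\int_{s>0}s^2\exp\Big(\frac{\langle v,\Pi_px\rangle^2}{4\sigma_j^2s^2}\Big)d\nu_j\le4^{p+1}B_j.$$
Where $|\langle v,\Pi_px\rangle|>4\sigma_j\sqrt p$, the integrand is at least $s^2e^{4p/s^2}\ge e^{4p}$. That set therefore has measure at most $4^{p+1}e^{-4p}B_j\le2^{-p}\beta$.

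With $Y=\langle v,x\rangle^2/\sigma_j^2$, the two estimates give $\nu_j(Y>25p)\le2^{1-p}\beta$ for all $p\ge1$. Since $e^{Y/50}-1\le Y$ for $Y\le25$, and $\sqrt e<2$,
$$\int(e^{Y/50}-1)\,d\nu_j\le\beta+\sum_{p\ge1}e^{(p+1)/2}2^{1-p}\beta\lesssim\beta.$$
Convexity in $\eta$ gives the second inequality in (9).

*Step 5: the masses stay bounded.* Fix $w\in W$ and put $d_j=w_{j+1}-w_j$, a difference of two points of $E_j$. By the choice of representatives,
$$d_j^\top G_jd_j\le2w^\top(G_{j-1}+2G_j+G_{j+1})w.$$
So (7) gives $\sum_jd_j^\top G_jd_j\le96$.

Write $|\nu|$ for total mass. For $j\le J$ of the same parity as $J$, we have $\nu_j\le\nu_J$, so by (7) the corresponding $B_j$ sum to at most $6|\nu_J|$. Summing (9) over these $j$ yields
$$|\nu_{J+2}|\le1+C_1\eta\,(96+6|\nu_J|).$$
Fix $\eta=\min\{1/50,1/(108C_1)\}$. By induction $|\nu_J|\le2$ for all $J$, and hence $\sum_jB_j\le24$. Cauchy–Schwarz over the two parities gives
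$$\int\exp\Big(\frac\eta2\sum_{j\le J}\frac{\langle d_j,x\rangle^2}{\sigma_j^2}\Big)dP\le\sqrt{|\nu_{J+1}|\,|\nu_{J+2}|}\le2.$$

The first inequality in (9), with $\nu_j\ge P$, gives $\int\langle w-w_j,x\rangle^2dP\le6\sigma_j^2\to0$. On the support of $P$, therefore,
$$\frac{\langle w-w_j,x\rangle}{\sigma_j}=\sum_{i\ge j}16^{j-i}\,\frac{\langle d_i,x\rangle}{\sigma_i}.$$
Young's inequality and monotone convergence now prove the exponential bound of the lemma.

*Step 6: the lengths are summable.* Suppose $E_j$ lies in piece number $\iota$ of $E_{j-1}$. The cell $E_{j+1}$ has $\|\cdot\|_j$-diameter at most $2\sqrt2\,\sigma_{j+1}\le\sigma_j/4$, and it lies in $D_a$ for every $a\le\iota$. By the greedy choice, each set $D_a\cap\mathcal B(v_a,\sigma_j/4)$ with $a\le\iota$ carries a distribution of variance at least $V(E_{j+1})$.

Let $m_a$ be the means of these distributions, and let $\bar m$ be the average of the $m_a$. The uniform mixture of the distributions shows that
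$$V(E_{j-1})\ge V(E_{j+1})+\frac1\iota\sum_{a\le\iota}|m_a-\bar m|^2.$$
In $\|\cdot\|_j$, the $v_a$ are more than $\sigma_j$ apart and $m_a$ is within $\sigma_j/4$ of $v_a$. Hence the balls $\mathcal B(m_a-\bar m,\sigma_j/4)$ are disjoint.

For a symmetric Borel set $H$, shifting the Gaussian density and applying Jensen's inequality gives $\Pr(s\gamma\in y+H)\ge e^{-|y|^2/(2s^2)}\Pr(s\gamma\in H)$. Taking $s=\sigma_j/8$ and using (8),
$$1\ge\frac12\sum_{a\le\iota}e^{-32|m_a-\bar m|^2/\sigma_j^2}.$$
Another application of Jensen's inequality yields
$$\sigma_j^2\log(\iota/2)\le32\big(V(E_{j-1})-V(E_{j+1})\big).$$

For the remaining part of the length, each $t_i>1$ satisfies
$$\log(3+|n_i|)\le\tfrac34\log t_i+\log\big(4+t_i^{-1/4}|w^{(i)}|/\sigma_j\big)\lesssim t_i^{1/2}+t_i^{-1/2}(w^{(i)})^2/\sigma_j^2.$$
Altogether,
$$\sigma_j^2\big(\Lambda_j(E_j)-\Lambda_{j-1}(E_{j-1})\big)\lesssim\sigma_j^2+V(E_{j-1})-V(E_{j+1})+B_j+w^\top G_jw.$$
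The sum of the right side over $j$ is bounded by a universal constant, by telescoping, Step 5 and (7). Since $\sum_{i\ge j}\sigma_i^2\le2\sigma_j^2$, we conclude that $\sum_j\sigma_j^2\Lambda_j(E_j)\lesssim1$. ∎
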